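# The Square-Root Barrier for Linear Formulations of Chance Constrained Covering Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyhedral studies of chance–constrained programs (CCP) with random right–hand side look for formulations with stronger linear relaxations. We determine how strong such a formulation can be in the worst case for covering problems. These have finitely many scenarios, nonnegative data, and nonnegative continuous variables without side constraints. Let $p$ be the largest number of scenarios that may be violated. With equally likely scenarios, the standard formulation has worst-case gap $p+1$, and this remains so after adding every valid inequality of the intersection of mixing sets.

We first show that one mixing set with a $0-1$ knapsack, built from the objective, reduces the gap to $2\sqrt p+1$. We then obtain the same guarantee from a polynomial-size formulation that does not depend on the objective, when scenarios are equally likely. For arbitrary probabilities we obtain $4\sqrt p+3$ with quasi-polynomial size. Our main result is a matching, unconditional lower bound. On an explicit family of instances of size polynomial in $p$, every objective-independent linear extended formulation with at most $S\ge p$ inequalities has gap $\Omega\big(\sqrt{p\log p}/(\log S)^{3/2}\big)$. Hence the best worst-case gap of polynomial or quasi-polynomial size formulations is $\sqrt p$, up to polylogarithmic factors.

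**Keywords:** Mixed–integer programming, Chance constraints, Mixing set, Aggregation, Extended formulations, Integrality gap

## 1 Introduction

A chance constraint asks a decision to meet a random requirement with a prescribed probability. We consider the program

$$\min\ \mathbf c^T\mathbf x\quad \text{s.t.}\quad \mathbf y=\mathbf A\mathbf x,\quad \mathbb P\{\mathbf y\ge \mathbf h\}\ge 1-\tau,\quad \mathbf x\in\mathbb R^m_+, \tag{1}$$

where $\mathbf A$ is a $d\times m$ matrix and $0\le\tau<1$. The random vector $\mathbf h$ takes the value $\mathbf h_i\in\mathbb R^d_+$ in scenario $i$, which has probability $\pi_i>0$, for $i\in[1,n]$. Here $[i,j]=\{i,\dots,j\}$, and $\log$ is to base two. Let $p$ be the largest number of scenarios with total probability at most $\tau$. A point satisfies scenario $i$ if it lies in $P_i=\{\mathbf x\ge0:\mathbf A\mathbf x\ge\mathbf h_i\}$.

**Assumption 1** $\mathbf A\ge0$, $\mathbf c\ge 0$, every $P_i$ is nonempty, and $p\ge1$.

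We keep this assumption throughout, so (1) is a *covering* CCP. Random nonnegative constraint matrices are included: stack the matrices of all scenarios, and in each scenario set the right–hand sides of the other blocks to zero.

The standard mixed–integer formulation of (1) is

$$\mathbf A\mathbf x\ge \mathbf h_i(1-z_i)\ \ \forall i\in[1,n],\qquad \sum_i\pi_iz_i\le\tau,\qquad \sum_i z_i\le p,\qquad \mathbf x\ge0,\ \mathbf z\in\{0,1\}^n. \tag{2}$$

Let $\mathcal N$ be its linear relaxation. The cutting plane literature on (2) concentrates on the set

$$\mathcal Q=\Big\{(\mathbf y,\mathbf z)\in\mathbb R^d_+\times\{0,1\}^n:\ \sum_i\pi_iz_i\le\tau,\ \ \mathbf y\ge\mathbf h_i(1-z_i)\ \forall i\Big\}$$

and on its one-row version, the mixing set with a $0-1$ knapsack. For $\mathbf q\in\mathbb R^n_+$ the latter is

$$\mathcal K(\mathbf q)=\Big\{(y,\mathbf z)\in\mathbb R_+\times\{0,1\}^n:\ \sum_i\pi_iz_i\le\tau,\ \ y\ge q_i(1-z_i)\ \forall i\Big\}.$$

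This paper asks how far any strengthening of (2) can go. Write $\mathrm{OPT}(\mathbf c)$ for the optimal value of (1).

**Definition 1** A *relaxation* of (1) is a polyhedron $R\subseteq\mathbb R^m$ that contains the feasible set. Its *size* is the least number of inequalities in a linear system, with any additional variables and equations, that projects onto $R$. Its *gap* is the smallest $\Gamma\ge1$ such that $\mathrm{OPT}(\mathbf c)\le\Gamma\inf_{\mathbf x\in R}\mathbf c^T\mathbf x$ for all $\mathbf c\ge0$.

A relaxation may depend on $\mathbf A$, $\mathbf h$, $\pi$ and $\tau$ in any way, but one relaxation must serve all objectives. The linear relaxation of any mixed–integer formulation of the feasible set projects onto a relaxation in this sense. So does $\mathcal N$ with any finite collection of valid inequalities added. The gap of such a system means the gap of its projection.

### 1.1 Mixing sets and the polyhedron of CCP

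Luedtke et al. [22] introduced strengthened star inequalities for $\mathcal K$, and larger families appear in [1, 13, 20, 28]. Küçükyavuz [20] proposed to aggregate the rows of $\mathcal Q$ with nonnegative weights, which produces a new set of the form $\mathcal K$. Luedtke [21] derived a mixing set from an arbitrary linear function of $\mathbf x$. Its simplest inequalities are the quantile cuts, which are NP-hard to separate [26]. Inequalities that couple several rows are studied in [18, 28].

Our starting point is the work of Zhao, Huang and Zeng [28], who developed blending inequalities for $\mathcal Q$. They left open how aggregation weights should be chosen and how strong the resulting inequalities are. We answer both questions in terms of the worst-case gap, and then compare aggregation with all linear formulations.

### 1.2 Gaps and extended formulations

For equally likely scenarios, the relaxation $\mathcal N$ has gap at most $p+1$; see Ahmed and Xie [2] and Jiang and Xie [17]. We know of no better published guarantee for a formulation of general covering CCP.

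Square-root bounds do occur for related combinatorial problems. These include Minimum $k$-Union [11], which asks for $k$ of $n$ given sets with the smallest union, and cardinality-constrained submodular minimization in the oracle model [25]. Our rounding balances two costs in the same spirit. For Minimum $k$-Union, Chlamtáč, Dinitz and Makarychev [12] give an $O(n^{1/4+\varepsilon})$ approximation algorithm. They also prove gaps for specific relaxations: $n^{1/4-O(\varepsilon)}$ for Sherali–Adams and $\tilde\Omega(\sqrt n)$ for the basic semidefinite relaxation.

Lower bounds for all linear formulations start from the factorization theorem of Yannakakis [27]. Approximate formulations are treated in [7, 8, 9, 10, 19] and, recently, by Pelleriti and Pokutta [24]. We use two ideas from this literature. One is to test a factorization with a signed measure. The other is to approximate a rectangle by a nonnegative combination of short conjunctions [15, 19].

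The usual lifting theorems replace each variable by polynomially many copies. Copying the scenarios in this way would lose the exponent of $p$. Our main technical step, Lemma 4.2, treats the scenarios without copying them.

### 1.3 Main contributions and outline

All results are under Assumption 1.

- In Section 2, we show that a single set $\mathcal K(\mathbf q)$, with $\mathbf q$ computed from the objective, gives a bound within a factor $2\sqrt p+1$ of the optimum, for arbitrary probabilities. When $\mathbf A$ is the identity, this is aggregation with weights $\mathbf c$. Examples show that all aggregations together can leave a gap of $\sqrt p/4$. For general $\mathbf A$, even $\mathrm{conv}(\mathcal Q)$ can leave a gap of $p+1$.
- In Section 3, we remove the dependence on the objective. With equal probabilities, a relaxation of polynomial size has gap at most $2\sqrt p+1$. With arbitrary probabilities, one of size $n^{O(\log n)}(m+d)$ has gap at most $4\sqrt p+3$. The construction adapts the Boolean formula method of Fiorini, Huynh and Weltge [14].
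- In Section 4, we prove the main theorem. For each fixed risk level $\tau\in(0,1)$, there are instances with equal probabilities and $0-1$ data on which every polynomial-size relaxation has gap $\Omega(\sqrt p/\log p)$. On these instances, gap $O(p^{1/2-\varepsilon})$ requires size $2^{\Omega(p^{2\varepsilon/3})}$. No complexity assumption is used.

Section 5 lists what remains open.

## 2 Strong bounds derived from aggregation

Given $\mathbf c$, let $q_i=\min\{\mathbf c^T\mathbf x:\mathbf x\in P_i\}$, let $\mathbf x^i$ be a minimizer, and put $\mathbf q(\mathbf c)=(q_1,\dots,q_n)$. Every solution of (2) satisfies $(\mathbf c^T\mathbf x,\mathbf z)\in\mathcal K(\mathbf q(\mathbf c))$; this is the mixing set of [21]. Since $\mathbf A\ge0$, a sum of nonnegative vectors satisfies every scenario that one of its terms satisfies.

Let $\delta=1/(1+\sqrt p)$. For $(\mathbf x,\mathbf z)\in\mathcal N$, put $T=\{i:1-z_i<\delta\}$. From $(1-\delta)|T|\le\sum_i z_i\le p$ we obtain

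$$|T|\le p+\sqrt p,\qquad\text{and}\qquad \mathbf x/\delta\in P_i\quad\forall i\notin T. \tag{3}$$

**Theorem 2.1** If $(\mathbf x,\mathbf z)\in\mathcal N$ and $(\mathbf c^T\mathbf x,\mathbf z)\in\mathrm{conv}\,\mathcal K(\mathbf q(\mathbf c))$, then $\mathrm{OPT}(\mathbf c)\le(2\sqrt p+1)\,\mathbf c^T\mathbf x$.

**Proof** Let $V=\mathbf c^T\mathbf x$. There is a random point $(Y,\mathbf Z)\in\mathcal K(\mathbf q(\mathbf c))$ with mean $(V,\mathbf z)$. Let $U=\{i\in T:Z_i=0\}$. By (3), $\mathbb E|U|\le\delta|T|\le\sqrt p$.

The Cauchy–Schwarz inequality gives $\mathbb E\sqrt{Y|U|}\le(V\sqrt p)^{1/2}$, so some outcome has $Y|U|\le V\sqrt p$. For this outcome, $\mathbf x/\delta+\sum_{i\in U}\mathbf x^i$ satisfies every scenario with $Z_i=0$, and hence is feasible. Since $q_i\le Y$ for $i\in U$, its cost is at most $(1+\sqrt p)V+\sqrt p\,V$. □

**Corollary 2.1.1** Consider minimizing $\mathbf c^T\mathbf y$ over $\mathcal Q$, which is the case $\mathbf A=\mathbf I$. Add to $\mathcal N$ all valid inequalities of the mixing set aggregated with weights $\mathbf c$. The resulting bound is within a factor $2\sqrt p+1$ of the optimum.

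**Proof** Here $q_i=\mathbf c^T\mathbf h_i$, so $\mathcal K(\mathbf q(\mathbf c))$ is the aggregated set. □

The following examples have equal probabilities, $\tau=p/n$ and $\mathbf c=\mathbf 1$. The first two show that aggregation is needed in Corollary 2.1.1 and that its order cannot be improved.

**Example 1** (Single rows.) Let $\mathbf A=\mathbf I$, $d=2$, $n=2a$ and $p=n-1$. The first $a$ scenarios require $y_1\ge1$ and the others require $y_2\ge1$, so $\mathrm{OPT}=1$. Take $y_1=y_2=1-z_i=1/a$ for all $i$.

This point lies in the convex hull for row 1. Indeed, keep one of the last $a$ scenarios at random. With probability $1/a$, also keep the first $a$ scenarios and set $y_1=1$; otherwise set $y_1=0$. Row 2 is symmetric. Thus all single-row inequalities together leave a gap of at least $(p+1)/4$.

**Example 2** (All aggregations.) Let $\mathbf A=\mathbf I$. The scenarios are the $k^2$ points of an affine plane of order $k$, the rows are its $k^2+k$ lines, and $\mathbf h_i$ is the incidence vector of point $i$. Let $p=k^2-k$. Any $k$ points meet at least $k(k+1)-\binom k2=k(k+3)/2$ lines, which bounds $\mathrm{OPT}$ from below. Take $y_r=2/k$ and $1-z_i=1/k$ for all $r$ and $i$, at cost $2(k+1)$.

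For weights $\beta\ge0$, sort the numbers $\beta^T\mathbf h_i$ in decreasing order, cut them into $k$ consecutive groups of size $k$, and keep a random group. The maximum of the first group is at most $\beta^T\mathbf 1$. The maximum of any later group is at most the mean of the preceding group. The overall mean is $\beta^T\mathbf 1/k$, so the expected maximum is at most $2\beta^T\mathbf 1/k=\beta^T\mathbf y$.

Hence the point lies in the convex hull of every aggregated mixing set, and the gap is at least $k/4\ge\sqrt p/4$.

**Example 3** (The full polyhedron.) Let $m=1$ and $d=n=p+1$. Let $\mathbf A$ be the all-ones column and $\mathbf h_i$ the $i$th unit vector, so $\mathrm{OPT}=1$. The point $x=1/n$, $1-z_i=1/n$ satisfies $(\mathbf Ax,\mathbf z)\in\mathrm{conv}(\mathcal Q)$. Thus no family of inequalities valid for $\mathcal Q$, including lifted covers and blending inequalities, improves the worst-case gap $p+1$. An improvement must use the matrix $\mathbf A$.

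## 3 Compact formulations for all objectives

The set in Theorem 2.1 changes with $\mathbf c$. To obtain one relaxation for all objectives, we feed polyhedra into a monotone Boolean formula, following [14]; see [5] for a related use with knapsack covers.

Let $R_1,\dots,R_s\subseteq\mathbb R^m_+$ be nonempty polyhedra with recession cone $\mathbb R^m_+$, and let $\Phi$ be a monotone formula in $s$ variables. Define $\Phi(R_1,\dots,R_s)$ by substituting $R_j$ for variable $j$, intersection for AND, and the convex hull of the union for OR.

Every set obtained in this way is again a nonempty polyhedron with recession cone $\mathbb R^m_+$. By Balas' formulation of a union [4], the size of the result is at most the number of leaves of $\Phi$ times $2+\max_j\mathrm{size}(R_j)$. Induction on the formula gives two properties.

- **(F1)** If $\Phi$ is true on the set $\{j:\mathbf x\in R_j\}$, then $\mathbf x\in\Phi(R_1,\dots,R_s)$.
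- **(F2)** If $\Phi(R_1,\dots,R_s)$ contains a point of cost at most $V$, then $\Phi$ is true on the set of those $j$ for which $R_j$ contains a point of cost at most $V$.

For (F2), note that a convex combination of two points costs at least as much as the cheaper one.

The function "at least $l$ of $s$ inputs are true" has a monotone formula $\mathrm{Th}_l$ with $s^{O(1)}$ leaves [3]. Every nonconstant threshold function of $s$ inputs with nonnegative weights has a monotone formula with $s^{O(\log s)}$ leaves [6]. Let $\mathcal N_x$ be the projection of $\mathcal N$ onto $\mathbf x$.

**Theorem 3.1** If all scenarios have equal probabilities, then $R=\mathcal N_x\cap\mathrm{Th}_{n-p}(P_1,\dots,P_n)$ is a relaxation of size $n^{O(1)}(m+d)$ and gap at most $2\sqrt p+1$.

**Proof** The size bound is immediate, and $R$ is a relaxation by (F1). Let $\mathbf x\in R$ have cost $V$, choose $\mathbf z$ with $(\mathbf x,\mathbf z)\in\mathcal N$, and let $T$ be as in (3).

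By (F2), at most $p$ scenarios have $q_i>V$. So there is a set $U\subseteq T$ of $\max\{|T|-p,0\}\le\sqrt p$ scenarios with $q_i\le V$. The point $\mathbf x/\delta+\sum_{i\in U}\mathbf x^i$ violates at most $p$ scenarios and costs at most $(2\sqrt p+1)V$. □

For general probabilities, we express the knapsack through cardinality constraints on prefixes.

**Theorem 3.2** For arbitrary probabilities, there is a relaxation of size $n^{O(\log n)}(m+d)$ and gap at most $4\sqrt p+3$.

**Proof** Order the scenarios so that $\pi_1\ge\dots\ge\pi_n$, and put $\pi_{n+1}=0$. Every set $Z$ of scenarios satisfies

$$\sum_{j\in Z}\pi_j=\sum_{i=1}^n(\pi_i-\pi_{i+1})\,|Z\cap[1,i]|. \tag{4}$$

Let $\mathcal W$ be the set of $(\mathbf x,\mathbf w)\in\mathbb R^m_+\times[0,1]^n$ with $\mathbf A\mathbf x\ge w_j\mathbf h_j$ for all $j$. For $1\le l\le i\le n$, define

$$R_{il}=\mathrm{Th}_l(P_1,\dots,P_i)\cap\Big\{\mathbf x:\ \exists\mathbf w\text{ with }(\mathbf x,\mathbf w)\in\mathcal W,\ \sum_{j\le i}w_j\ge l\Big\}.$$

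Let $\Phi$ be a formula for the threshold function that gives input $(i,l)$ the weight $\pi_i-\pi_{i+1}$ and has threshold $1-\tau$. Put $R=\mathcal N_x\cap\Phi((R_{il})_{i,l})$, which has the stated size. A point that satisfies the scenarios in $Z$ lies in $R_{il}$ for all $l\le|Z\cap[1,i]|$. Hence $R$ is a relaxation, by (4) and (F1).

Let $\mathbf x\in R$ have cost $V$, choose $\mathbf z$ with $(\mathbf x,\mathbf z)\in\mathcal N$, and let $J=\lceil2\sqrt p\rceil$. We maintain a pair $(\bar{\mathbf x},\bar{\mathbf w})$ with $\mathbf A\bar{\mathbf x}\ge\bar w_j\mathbf h_j$ for all $j$, starting from $(2\mathbf x,2(\mathbf 1-\mathbf z))$. Let $K=\{j:\bar w_j\ge1\}$, so that $\bar{\mathbf x}$ satisfies all scenarios in $K$. As long as some $(\mathbf x',\mathbf w)\in\mathcal W$ has $\mathbf c^T\mathbf x'\le V$ and $\sum_{j\notin K}w_j>J$, add it to $(\bar{\mathbf x},\bar{\mathbf w})$ and update $K$.

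At most $2p$ scenarios are initially outside $K$. Each step increases the sum of $\min\{\bar w_j,2\}$ over these scenarios by more than $J$. So there are at most $4p/J$ steps.

For the final $K$, let $C=\{j\notin K:q_j\le V\}$. Let $U$ consist of the $J$ smallest indices in $C$, or of all of $C$ if $|C|<J$, and put $Z=K\cup U$. Suppose $R_{il}$ contains a point of cost at most $V$. The stopping rule gives $l\le|K\cap[1,i]|+J$, and (F2) gives $l\le|K\cap[1,i]|+|C\cap[1,i]|$. Therefore $l\le|Z\cap[1,i]|$.

Applying (F2) to $\Phi$ and using (4), we find that $Z$ has probability at least $1-\tau$. Thus $\bar{\mathbf x}+\sum_{j\in U}\mathbf x^j$ is feasible. It costs at most $(2+4p/J+J)V\le(4\sqrt p+3)V$. □

Adding the constraint $\mathbf x\in R$ to (2) turns either relaxation into a mixed–integer formulation with the same binary variables.

## 4 A lower bound for all linear formulations

Let $n\ge p+\sqrt p$, $N=p^2$ and $L=p^{16}$. The instance $\mathcal I(n,p)$ has $n$ equally likely scenarios and $\tau=p/n$. Its variables are $x_{va}$ and $x_{vai}$, for *sites* $v\in[1,N]$, *copies* $a\in[1,L]$ and scenarios $i\in[1,n]$. Scenario $i$ requires

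$$x_{va}+x_{vai}\ge1\qquad\forall v\in[1,N],\ a\in[1,L].$$

Thus each copy is either paid for once, for all scenarios, or paid for in scenario $i$ alone. In the form (1), there is one row for each triple $(v,a,i)$, with right–hand side 1 in scenario $i$ and 0 otherwise. All data are $0-1$, and $m,d\le p^{18}(n+1)$.

**Theorem 4.1** There are absolute constants $\kappa>0$ and $p_0$ with the following property. If $p\ge p_0$, $n\ge p+\sqrt p$ and $S\ge p$, then every relaxation of $\mathcal I(n,p)$ of size at most $S$ has gap at least

$$\kappa\,\frac{\sqrt{p\log p}}{(\log S)^{3/2}}.$$

This holds even if only $0-1$ objectives are considered.

The proof occupies the rest of the section. We assume that $p$ is sufficiently large, and we set

$$f=\Big\lceil\frac{\log S}{\log p}\Big\rceil,\qquad t=\lceil44\log S\rceil,\qquad k=\Big\lfloor\sqrt{\frac p{64f}}\Big\rfloor.$$

Since $f\le2\log S/\log p$ and $t\le45\log S$, it suffices to show that the gap $\Gamma$ satisfies

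$$\Gamma\ge\frac{k+1}{832\,t}. \tag{5}$$

This is trivial if $k<t$, so we assume $t\le k$. Put

$$b=64fk,\qquad\lambda=\frac kb=\frac1{64f},\qquad\gamma=16\lambda=\frac1{4f}.$$

Note that $kb\le p$, $k\le\sqrt p$ and $\lambda N\ge pk^2$.

### 4.1 Objectives and solutions

Divide the scenarios into three classes: $n-p-k$ *free* ones, $kb$ *ordinary* ones, and $p+k-kb$ *costly* ones. The ordinary scenarios are indexed by $[1,k]\times[1,b]$, and we call $j\in[1,k]$ a *block*.

An objective is specified by a vector $\mathbf a\in[1,L]^N$ and an array $\alpha\in[1,b]^{N\times k}$. Site $v$ is *exposed* to the scenarios $(j,\alpha_{vj})$, $j\in[1,k]$, and to all costly scenarios. The objective $\mathbf c(\mathbf a,\alpha)$ has coefficient 1 on $x_{va_v}$, and on $x_{va_vi}$ whenever $v$ is exposed to $i$. All its other coefficients are 0.

A solution is specified by a table $\sigma\in\{0,1\}^{N\times L}$ and a vector $\mathbf s\in[1,b]^k$. The point $\mathbf x(\sigma,\mathbf s)$ has $x_{va}=\sigma_{va}$. It has $x_{vai}=1-\sigma_{va}$ if $i$ is free or $i=(j,s_j)$ for some $j$, and $x_{vai}=0$ otherwise. This point satisfies at least $n-p$ scenarios, so it is feasible.

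Call the entry $(v,j)$ a *hit* if $\alpha_{vj}=s_j$, and let $X_v$ be the number of hits at site $v$. Then

$$\mathbf c(\mathbf a,\alpha)^T\mathbf x(\sigma,\mathbf s)=\sum_{v=1}^N\big[\sigma_{va_v}+(1-\sigma_{va_v})X_v\big]. \tag{6}$$

From now on, $\mathbf a,\alpha,\sigma,\mathbf s$ are independent and uniformly distributed unless stated otherwise. Call $\alpha$ *good* if, for every set of $k$ ordinary scenarios, at least $\lambda N/4$ sites are exposed to some member of the set.

**Proposition 4.1** The array $\alpha$ is good with probability at least $1/2$. If $\alpha$ is good, then $\mathrm{OPT}(\mathbf c(\mathbf a,\alpha))\ge\lambda N/4$ for every $\mathbf a$.

**Proof** Fix a set of $k$ ordinary scenarios, of which $k_j$ lie in block $j$. Each site is exposed to some member independently, with probability $1-\prod_j(1-k_j/b)\ge1-\exp(-\lambda)\ge\lambda/2$. By Chernoff's inequality and a union bound, $\alpha$ fails to be good with probability at most $p^k\exp(-\lambda N/16)\le1/2$.

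A feasible point satisfies at least $k$ scenarios that are not free. It pays at least 1 at each site exposed to one of them. If one of them is costly, the cost is at least $N$. Otherwise it is at least $\lambda N/4$. □

### 4.2 Two functionals

For a function $M(\mathbf a,\alpha;\sigma,\mathbf s)$ and a vector $\eta\in\mathbb R^N$, put $\chi_{va}=2\sigma_{va}-1$ and define

$$\widehat M(\alpha,\mathbf s,\eta)=\mathbb E_{\mathbf a,\sigma}\Big[M\prod_{v=1}^N\big(1+\chi_{va_v}(2\eta_v-1)\big)\Big].$$

For binary $\eta$, this is the expectation of $M$ given that $\sigma_{va_v}=\eta_v$ for all $v$. For other $\eta$, it is the multilinear extension. We evaluate it at a point of the unit cube and at a point slightly outside.

Let $\psi=(1-1/b)^{-k}-1$, so that $0<\psi\le2\lambda$. Define

$$\eta_v^+=\begin{cases}1&X_v>0\\ \gamma&X_v=0,\end{cases}\qquad\eta_v^-=\begin{cases}1&X_v>0\\-\psi&X_v=0,\end{cases}\qquad\mathcal L^\pm(M)=\mathbb E_{\alpha,\mathbf s}\,\widehat M(\alpha,\mathbf s,\eta^\pm).$$

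For every fixed $\alpha$, we have $\mathbb P_{\mathbf s}\{X_v=0\}=1/(1+\psi)$. Consequently,

$$\mathbb E_{\mathbf s}\,\eta_v^-=0,\qquad\mathbb E_{\mathbf s}\,\eta_v^+\le\lambda+\gamma=17\lambda,\qquad(1-\eta^\pm_v)X_v=0. \tag{7}$$

So $\mathcal L^-$ assigns the value zero to the cost (6), although this cost is large for every good $\alpha$. We will show that $\mathcal L^-$ is nevertheless almost nonnegative on rectangles, with an error measured by $\mathcal L^+$.

For a set $F$ of sites and $\omega\in\{0,1\}^F$, write

$$C_\omega(\eta)=\prod_{v\in F:\ \omega_v=1}\eta_v\prod_{v\in F:\ \omega_v=0}(1-\eta_v).$$

We have $\psi\le\gamma$ and $((1+\psi)/(1-\gamma))^f\le2$. Comparing factors gives

$$|C_\omega(\eta^-)|\le2\,C_\omega(\eta^+)\le2\qquad\text{whenever }|F|\le f. \tag{8}$$

### 4.3 Estimates on rectangles

We need the density-restoring partition of Göös, Pitassi and Watson [16], whose short proof we include.

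**Lemma 4.1** Let $\mu$ be the uniform measure on $[1,u]^I$, and let $\Delta>1$. Every set $\mathcal A\subseteq[1,u]^I$ has a partition into pieces $\mathcal A_1,\mathcal A_2,\dots$, with sets $J_i\subseteq I$ of coordinates that are constant on $\mathcal A_i$, such that:

(a) for $J\subseteq I\setminus J_i$, a uniform element of $\mathcal A_i$ takes any given value on $J$ with probability at most $(\Delta/u)^{|J|}$;

(b) $\Delta^{|J_i|}\,\mu(\mathcal A_i\cup\mathcal A_{i+1}\cup\cdots)\le u^{|J_i|}\mu(\mathcal A_i)\le1$.

**Proof** Consider the elements not yet assigned to a piece. Choose an inclusion-maximal set $J_i$ on which at least a fraction $(\Delta/u)^{|J_i|}$ of them share one value; the empty set has this property. Let $\mathcal A_i$ consist of the elements sharing that value. Then (b) holds by construction, and (a) holds by maximality. □

The next lemma is the source of the exponent $1/2$. Its error is proportional to $t/k$, while the number of ordinary scenarios is only $64fk^2$.

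**Lemma 4.2** Let $|F|\le f$ and $\omega\in\{0,1\}^F$. For all functions $G(\alpha)$ and $H(\mathbf s)$ with values in $[0,1]$,

$$\mathbb E\big[GH\,C_\omega(\eta^-)\big]\ge-\frac{2t}k\,\mathbb E\big[GH\,C_\omega(\eta^+)\big]-4\cdot2^{-t}.$$

**Proof** Averaging over the other sites, we may assume that $G$ depends only on the entries in $F\times[1,k]$. By integrating over level sets, we may also assume that $G$ and $H$ are the indicators of sets $\mathcal A$ and $\mathcal B$.

*Decomposition.* Apply Lemma 4.1 to $\mathcal A$ with $\Delta=2$, and discard the remainder as soon as its measure is below $2^{-t}$. By (b), each retained piece $\mathcal A'$ fixes at most $t$ entries and has density at least $2^{-t}$ in the subcube that these entries define.

For each $\mathcal A'$, split $\mathcal B$ according to the values of $\mathbf s$ on the blocks containing an entry fixed by $\mathcal A'$. Treat each slice in the same way as $\mathcal A$, using the uniform measure on the remaining blocks.

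The discarded pairs $(\alpha,\mathbf s)$ have probability at most $2\cdot2^{-t}$. By (8), they contribute at least $-4\cdot2^{-t}$ to the left side. The other pairs are partitioned into rectangles $\mathcal A'\times\mathcal B'$. Under the uniform distribution on such a rectangle, $\alpha$ and $\mathbf s$ are independent, and the following hold.

- **(R1)** At most $2t$ blocks have $s_j$ fixed, and every fixed entry of $\alpha$ lies in a fixed block.
- **(R2)** Any $\ell$ unfixed entries of $\alpha$ take given values with probability at most $(2/b)^\ell$. The same holds for $\mathbf s$.
- **(R3)** The unfixed entries of $\alpha$ have relative entropy at most $t$ with respect to the uniform distribution. The same holds for $\mathbf s$.

Let $\mathbb E'$ denote expectation on one rectangle. It remains to prove

$$\mathbb E'C_\omega(\eta^-)\ge-\frac{2t}k\,\mathbb E'C_\omega(\eta^+). \tag{9}$$

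Call a site *forced* if one of its fixed entries is a hit. By (R1), this is a property of the rectangle. If a forced site has $\omega_v=0$, both sides of (9) vanish. A forced site with $\omega_v=1$ contributes the factor 1 to both sides.

So let $F_0$ and $F_1$ be the sets of unforced sites in $F$ with $\omega_v=0$ and $\omega_v=1$, respectively, and ignore the other sites. If $F_1=\emptyset$, then $C_\omega(\eta^-)\ge0$ and (9) holds. We therefore assume $F_1\ne\emptyset$.

*Expansion.* For an entry $e=(v,j)$, let $\xi_e=b\,\mathbb 1\{\alpha_{vj}=s_j\}-1$. Then

$$1-\eta_v^-=\prod_{j=1}^k\Big(1-\frac{\xi_{vj}}{b-1}\Big),\qquad\text{so}\qquad C_\omega(\eta^-)=\sum_E\pm\frac{\xi_E}{(b-1)^{|E|}},\quad\xi_E=\prod_{e\in E}\xi_e. \tag{10}$$

The sum is over the sets $E\subseteq(F_0\cup F_1)\times[1,k]$ that contain an entry of every site in $F_1$.

A fixed entry of an unforced site is never a hit. Conditioning on $\mathbf s$ and using (R2), we see that any $\ell$ entries of unforced sites are all hits with probability at most $(2/b)^\ell$. Since $|\xi_e|\le1+b\,\mathbb 1\{e\text{ is a hit}\}$, every $E$ satisfies

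$$|\mathbb E'\xi_E|\le3^{|E|}. \tag{11}$$

Call $E$ *regular* if its entries lie in distinct unfixed blocks. For such a set, let $J$ be its set of blocks and let $\ell=|E|\ge1$. Let $g$ and $g'$ be the densities of $\alpha_E$ and $\mathbf s_J$ with respect to the uniform measure on $[1,b]^J$. Let $D(\alpha_E)$ and $D(\mathbf s_J)$ be their relative entropies, in natural logarithms.

The kernel $b\,\mathbb 1\{x=x'\}-1$ represents the orthogonal projection onto the functions of mean zero on $[1,b]$. Hence $\mathbb E'\xi_E=\langle g,\Pi g'\rangle$, where $\Pi$ is an orthogonal projection that annihilates constants. By (R2), $g,g'\le2^\ell$. On $[0,2^\ell]$ we have $(x-1)^2\le2^{\ell+1}(x\ln x-x+1)$. Therefore

$$|\mathbb E'\xi_E|\le\|g-1\|_2\,\|g'-1\|_2\le2^\ell\big(D(\alpha_E)+D(\mathbf s_J)\big). \tag{12}$$

*Averaging.* Fix the number $\ell_v$ of entries of $E$ at each site, let $\ell=\sum_v\ell_v$, and choose $E$ uniformly with these numbers. Each entry belongs to $E$ with probability at most $\ell/k$. Each block is met by $E$ with probability at most $\ell/k$. By (R1), $E$ fails to be regular with probability at most $2t\ell/k+\ell^2/(2k)$.

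Order the unfixed entries of $\alpha$. Let $\delta_e\ge0$ be $\ln b$ minus the entropy of $\alpha_e$ conditioned on the earlier unfixed entries. The chain rule and (R3) give $\sum_e\delta_e\le t$. Since conditioning reduces entropy, $D(\alpha_E)\le\sum_{e\in E}\delta_e$ for regular $E$. The same argument applies to $\mathbf s$.

By (11) and (12), the average of $|\mathbb E'\xi_E|$ over the choice of $E$ is thus at most

$$2^\ell\,\frac{2t\ell}k+3^\ell\Big(\frac{2t\ell}k+\frac{\ell^2}{2k}\Big)\le3^\ell\cdot5\ell^2\cdot\frac tk\le15^\ell\,\frac tk.$$

There are at most $\prod_vk^{\ell_v}/\ell_v!$ sets $E$ with the given numbers, and $15k/(b-1)\le\gamma$. Summing (10) over $\ell_v\ge1$ for $v\in F_1$, and over $\ell_v\ge0$ for $v\in F_0$, yields

$$|\mathbb E'C_\omega(\eta^-)|\le\frac tk\,(\exp(\gamma)-1)^{|F_1|}\exp(\gamma|F_0|)\le\frac tk\,\gamma^{|F_1|}\exp(1/4).$$

On the other hand, some site in $F_0$ has a hit with probability at most $2kf/b=1/32$. Hence

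$$\mathbb E'C_\omega(\eta^+)\ge\gamma^{|F_1|}(1-\gamma)^f\cdot\frac{31}{32}\ge\frac{93}{128}\,\gamma^{|F_1|}.$$

Since $\exp(1/4)<2\cdot93/128$, inequality (9) follows. □

We now account for $\mathbf a$ and $\sigma$. The argument is a version of the approximation by conjunctions in [15, 19]. As in [9], only one side of the rectangle is decomposed.

**Lemma 4.3** Let $\mathcal A$ be a set of pairs $(\mathbf a,\alpha)$, let $\mathcal B$ be a set of pairs $(\sigma,\mathbf s)$, and let $M$ be the indicator of $\mathcal A\times\mathcal B$. Then

$$\mathcal L^-(M)\ge-\frac{3t}k\,\mathcal L^+(M)-S^{-5}.$$

**Proof** Fix $\alpha$, $\mathbf s$ and $\eta\in[-1/2,1]^N$. Partition $\{\mathbf a:(\mathbf a,\alpha)\in\mathcal A\}$ by Lemma 4.1, with $u=L$ and $\Delta=\sqrt L$. Consider a piece $\mathcal A'$ that fixes the values $\mathbf a_F$ on a set $F$ of sites. For $\omega\in\{0,1\}^F$, define

$$H_{F,\mathbf a_F,\omega}(\mathbf s)=\mathbb P_\sigma\{(\sigma,\mathbf s)\in\mathcal B\mid\sigma_{va_v}=\omega_v\ \forall v\in F\}.$$

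Expanding the factors for the sites outside $F$, we find that the piece contributes

$$\mu(\mathcal A')\sum_{\omega\in\{0,1\}^F}C_\omega(\eta)\ \mathbb E_\sigma\big[\mathbb 1_{\mathcal B}(\sigma,\mathbf s)\,(1+\rho(\sigma))\mid\sigma_{va_v}=\omega_v\ \forall v\in F\big] \tag{13}$$

to $\widehat M(\alpha,\mathbf s,\eta)$, where

$$\rho(\sigma)=\sum_{\emptyset\ne I\subseteq[1,N]\setminus F}\ \prod_{v\in I}(2\eta_v-1)\cdot\mathbb E_{\mathbf a\in\mathcal A'}\prod_{v\in I}\chi_{va_v}.$$

The last expectation is a polynomial of degree $|I|$ in the independent signs $\chi_{va}$ with $v\notin F$. Its squared $2$-norm is the sum of the squared probabilities of the values of $\mathbf a_I$. By Lemma 4.1(a), this is at most $L^{-|I|/2}$.

For $t\ge2$, the Bonami inequality [23, Theorem 9.21] states that a polynomial $Q$ of degree $r$ in independent uniform signs satisfies $\|Q\|_t\le(t-1)^{r/2}\|Q\|_2$. Since $|2\eta_v-1|\le2$ and $t\le\sqrt p$, we get

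$$\|\rho\|_t\le\big(1+2\sqrt t\,L^{-1/4}\big)^N-1\le\frac1{2p}.$$

The conditioning in (13) does not change the distribution of $\rho$. Write $H$ for $H_{F,\mathbf a_F,\omega}(\mathbf s)$. By Hölder's inequality, the conditional expectation in (13) differs from $H$ by at most

$$\|\rho\|_t\,H^{1-1/t}\le\frac{H+2^{-t}}p.$$

Next, $\sum_\omega|C_\omega(\eta)|\le2^{|F|}$. By Lemma 4.1(b), the pieces with $|F|=r$ have total measure at most $L^{-r/2}=p^{-8r}$. So the pieces with $|F|>f$ contribute at most $2\sum_{r>f}(2p^{-8})^r\le S^{-7}$ in absolute value.

Call $\zeta=(F,\mathbf a_F,\omega)$ with $|F|\le f$ a *label*. Let $G_\zeta(\alpha)\in[0,1]$ be the total measure of the pieces that fix exactly $\mathbf a_F$. Since $2^{f-t}\le S^{-7}$, we have shown that

$$\Big|\widehat M(\alpha,\mathbf s,\eta)-\sum_\zeta G_\zeta(\alpha)H_\zeta(\mathbf s)C_\omega(\eta)\Big|\le\frac1p\sum_\zeta G_\zeta(\alpha)H_\zeta(\mathbf s)\,|C_\omega(\eta)|+2S^{-7}. \tag{14}$$

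The functions $G_\zeta$ and $H_\zeta$ do not depend on $\eta$. Put $T^\pm=\sum_\zeta\mathbb E[G_\zeta H_\zeta C_\omega(\eta^\pm)]$. Substituting $\eta^\pm$ into (14) and using (8) gives

$$\mathcal L^+(M)\ge\Big(1-\frac1p\Big)T^+-2S^{-7},\qquad\mathcal L^-(M)\ge T^--\frac2p\,T^+-2S^{-7}.$$

There are at most $(2NL+1)^f\le S^{38}$ labels, so Lemma 4.2 gives $T^-\ge-(2t/k)T^+-4S^{-6}$. Finally, $p^{-1/2}\le t/k\le1$ implies $(2t/k+2/p)/(1-1/p)\le3t/k\le3$. Combining these inequalities proves the lemma. □

### 4.4 Proof of the lower bound

**Proof of Theorem 4.1** Let $R$ be a relaxation of size at most $S$ whose gap on $0-1$ objectives is $\Gamma<\infty$. Put $\theta=\lambda N/(4\Gamma)$. By Proposition 4.1, the inequality $\mathbf c(\mathbf a,\alpha)^T\mathbf x\ge\theta$ is valid for $R$ whenever $\alpha$ is good. Define

$$M(\mathbf a,\alpha;\sigma,\mathbf s)=\mathbb 1\{\alpha\text{ is good}\}\,\big(\mathbf c(\mathbf a,\alpha)^T\mathbf x(\sigma,\mathbf s)-\theta\big).$$

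Choose a preimage of each point $\mathbf x(\sigma,\mathbf s)$ in the extended formulation of $R$. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the constant 1 and the slacks of the defining inequalities. Hence $M$ is a sum of at most $S+1$ products, each of a nonnegative function of $(\mathbf a,\alpha)$ and a nonnegative function of $(\sigma,\mathbf s)$.

By (6), each product is at most $Nk$. Decomposing its two factors into level sets, we write $M$ as a nonnegative combination of indicators of rectangles, with total weight at most $(S+1)Nk\le S^4$. Lemma 4.3 now gives

$$\mathcal L^-(M)\ge-\frac{3t}k\,\mathcal L^+(M)-1.$$

We can also compute both functionals directly. By (6),

$$\widehat M(\alpha,\mathbf s,\eta)=\mathbb 1\{\alpha\text{ is good}\}\Big(\sum_v\big[\eta_v+(1-\eta_v)X_v\big]-\theta\Big).$$

So (7) and Proposition 4.1 give

$$\mathcal L^-(M)=-\theta\,\mathbb P\{\alpha\text{ is good}\}\le-\theta/2,\qquad\mathcal L^+(M)\le17\lambda N.$$

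It follows that $\theta/2\le51(t/k)\lambda N+1\le52(t/k)\lambda N$, that is, $\Gamma\ge k/(416t)$. This implies (5). □

**Corollary 4.1.1** Fix $\tau\in(0,1)$ and $\varepsilon\in(0,1/2)$, and consider the instances $\mathcal I(\lceil p/\tau\rceil,p)$ with risk level $\tau$.

(i) The best gap of relaxations of size $p^{O(1)}$ is between $\Omega(\sqrt p/\log p)$ and $2\sqrt p+1$.

(ii) Relaxations of quasi-polynomial size have gap at least $\sqrt p/(\log p)^{O(1)}$.

(iii) Relaxations with gap $O(p^{1/2-\varepsilon})$ have size $2^{\Omega(p^{2\varepsilon/3})}$.

**Proof** With $n=\lceil p/\tau\rceil$, the risk levels $\tau$ and $p/n$ define the same feasible set, and $n\ge p+\sqrt p$ for large $p$. Apply Theorems 3.1 and 4.1. □

**Remark 1** (i) The proof only uses that $R$ contains the binary points $\mathbf x(\sigma,\mathbf s)$. Theorem 4.1 therefore also holds when $\mathbf x$ is required to be binary, that is, for probabilistic set covering.

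(ii) For each objective $\mathbf c(\mathbf a,\alpha)$, problem (1) is a Minimum $k$-Union problem with at most $p$ sets, one for each ordinary scenario. The algorithm of [12] approximates all these problems within $O(p^{1/4+\varepsilon})$ in polynomial time. So on this family of objectives, every fixed polynomial-size linear formulation is weaker than a polynomial-time algorithm by a polynomial factor.

(iii) Theorem 4.1 bounds the size of a formulation chosen before the objective. It does not bound the number of cuts or nodes needed by a method that adapts to a given objective.

## 5 Conclusion and future research

For covering CCP, the convex hull of the intersection of mixing sets can leave a gap of $p+1$. One mixing set built from the objective brings the gap down to $2\sqrt p+1$. Gap $O(\sqrt p)$ is attained for all objectives at once, with polynomial size for equal probabilities and quasi-polynomial size in general. No linear formulation of size $2^{p^{o(1)}}$ improves the exponent $1/2$ in the worst case.

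Three questions remain. First, our hard instances use a nontrivial matrix $\mathbf A$. For $\mathbf A=\mathbf I$ we have determined the strength of aggregation, but not that of arbitrary compact formulations. Second, the lower bound concerns linear formulations only, and we do not know the corresponding exponent for semidefinite ones. Third, the formulas in Section 3 are too large for direct use, and we have not tested them computationally. Theorem 2.1 suggests trying the mixing set of the objective itself, which requires only one linear program per scenario to construct.
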